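# Learning Gain-Certified Linear Parameter-Varying Models of Unbounded Order under Random Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct parametrizations of *linear parameter-varying* (LPV) models enforce a gain bound through a common quadratic storage function. We show that this certificate also removes the exponential dependence on memory length from LPV identification. Errors are measured in mean square under i.i.d. scheduling, and no bound depends on the order of the underlying system. First, every certified model with memory $\tau$ has a certified $n$-state reduction with squared error $O(\tau^2/n)$, whatever its scheduling dependency. Second, for certified single-input single-output systems that are linear in $k$ scheduling variables and have Gaussian output noise, least squares needs only polynomially many experiments in $k$ and $\tau$. If the same gain bound holds without the certificate, order $k^{\tau/2}$ samples can be necessary. For uniformly random switching we determine both minimax exponents. Third, consider a polytopic scheduling set and any plant with bounded output second moments. Polynomially many designed experiments and semidefinite programs of polynomial size then yield, with high probability, a certified model with near-optimal simulation loss among all certified models with linear dependency, of all orders.

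## I. Introduction

*Linear parameter-varying* (LPV) models describe nonlinear and time-varying plants by linear relations whose coefficients depend on a measured scheduling signal [2]. Identifying them is much harder than identifying time-invariant models. With $k$ scheduling variables, the impulse response at lag $L$ has $k^{L+1}$ coefficients. This growth is the curse of dimensionality of LPV subspace methods [3]. Basis selection limits it when the system has low order and a suitable basis is known [4].

Another approach is to train a state-space model on its simulation error, using a parametrization that guarantees stability and robustness [5]. Verhoek, Wang and Tóth [1] gave such a parametrization for LPV models. It covers the models whose gain bound is certified by a common quadratic storage function. Their result makes every trained model robust. It does not say how many states or experiments an accurate model needs, or whether the nonconvex training problem can be solved.

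Several works address parts of these questions. For switched systems of unknown order, Sarkar, Rakhlin and Dahleh [6] estimate the Hankel matrix from $N$ experiments with squared error $\tilde O(N^{-2\beta/(1+2\beta)})$. Here $\beta=\log(1/\alpha)/\log k$, and $\alpha^2$ is the mean-square decay rate. This exponent tends to zero as $\alpha\to1$. The continuous-time generalization bound of [7] requires a decay rate that grows with the number of scheduling variables. Balanced truncation [8], [9] bounds the reduction error by the discarded singular values of the particular system.

We show that the certificate of [1] gives answers that are uniform in the order. All of them concern mean-square error under i.i.d. scheduling.

1. **Approximation.** Every certified model with memory $\tau$ can be reduced to $n$ states with squared error $O(\tau^2/n)$, keeping the certificate (Theorem 1). The bound involves neither the scheduling dimension nor the dependency on the scheduling.
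2. **Estimation.** For certified single-input single-output (SISO) systems with linear dependency and Gaussian output noise, $\tilde O(k\tau^4/\varepsilon^3)$ experiments give squared error $\varepsilon$ (Theorem 2). Without the gain certificate, exponentially many samples can be necessary. Under uniform switching, the certificate raises the minimax exponent from the value in [6] to exactly $(1+4\beta)/(3+4\beta)$, which is never below $1/3$ (Theorem 3).
3. **Optimization.** For linear dependency on a polytope, the expected simulation loss can be minimized globally over certified models of all orders, to accuracy $\varepsilon$ and with polynomial effort (Theorem 4). The experiments must be designed. The plant needs bounded output second moments but need not be an LPV system.

Our proofs use several known ideas. Certificate-preserving projections appear in [10], and moment matching for LPV models in [11]. The first stage of our algorithm is a tensor-train sweep [12], as used for agnostic learning of matrix product states in [13], with the paired queries of Kushilevitz and Mansour [14]. A sweep alone gives no stability or gain guarantee. We obtain these from a Gram-matrix semidefinite program (SDP), modeled on [15], inside a Frank–Wolfe iteration [16]. Theorem 1 keeps the order polynomial during that iteration.

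Section II sets up the problem and Section III proves the main results. Section IV gives two examples that mark their limits, and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector or stacked signal, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbols $\otimes$ and $\dagger$ denote the Kronecker product and the pseudoinverse. The symbol $\tilde O$ hides logarithmic factors.

## II. Problem Statement

Fix a horizon $T\ge2$ and a rate $\alpha\in(0,1]$. The *memory* is
$$\tau:=\sum_{i=0}^{T-1}\alpha^i\le\min\{T,\,1/(1-\alpha)\}.$$
A model $G$ of order $n_x$ is given by $x_0=0$ and
$$\begin{bmatrix}x_{t+1}\\y_t\end{bmatrix}=\begin{bmatrix}\alpha I&0\\0&I\end{bmatrix}M(p_t)\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad M(p)=\begin{bmatrix}A(p)&B(p)\\C(p)&D(p)\end{bmatrix},\tag{1}$$
for $0\le t<T$. Here $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, $p_t\in\mathbb P$, and $M$ is bounded and measurable. Write $G_p$ for the linear map $u\mapsto y$ along the sequence $p$. Then $y_t=\sum_{L=0}^tH_L(p_{t-L},\dots,p_t)u_{t-L}$, with kernels
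$$H_0(q)=D(q_0),\qquad H_L(q)=\alpha^LC(q_L)A(q_{L-1})\cdots A(q_1)B(q_0).\tag{2}$$

**Definition 1.** The model is *certified* if $\|M(p)\|\le1$ for all $p\in\mathbb P$.

**Definition 2.** Let $\mathbb P\subset\mathbb R^k$ be compact and span $\mathbb R^k$. The model has *linear dependency* if $M(v)=\sum_{i=1}^kv_iM_i$ for $v\in\mathbb P$. The blocks of $M_i$ are denoted by $A_i,B_i,C_i,D_i$. We write $\mathscr M$ for the certified models with linear dependency, of all finite orders, and $\mathscr M_n$ for those of order at most $n$.

In a *nominal experiment*, the $p_t$ are i.i.d. with a law $\mu$ on $\mathbb P$. The entries of $u$ are independent uniform signs, independent of $p$. Models are compared through
$$\langle G,G'\rangle_\mu:=\frac1T\,\mathbb E\langle G_pu,G'_pu\rangle=\sum_{L=0}^{T-1}w_L\,\mathbb E\operatorname{tr}(H_L^\top H'_L),\qquad w_L:=1-\frac LT.\tag{3}$$
Thus $\|G-G'\|_\mu^2$ is the mean-square output difference per sample. If a plant returns $\tilde y$ in a nominal experiment, the expected simulation loss of $G$ is
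$$\mathcal L(G):=\frac1T\,\mathbb E|\tilde y-G_pu|^2.\tag{4}$$

**Problem 1.** Without any bound on the order of the underlying system, determine how many states and experiments an accurate certified model needs, and minimize $\mathcal L$ over $\mathscr M$.

*Remark 1.*

- Let $W(p)$ be the system matrix in (1). Up to a state transformation and a scaling of the input by $\gamma$, Definition 1 says that some $\mathcal X\succ0$ satisfies
$$\operatorname{diag}(\mathcal X,\gamma^2I)-W(p)^\top\operatorname{diag}(\alpha^{-2}\mathcal X,I)\,W(p)\succeq0\qquad\forall p\in\mathbb P.$$
For $\alpha=1$ this is the non-strict form of the $\gamma$-Lipschitz condition in [1, Prop. 1]. For $\alpha<1$ it also gives contraction at rate $\alpha$.
- Multiplying $M$ by $1-\eta$ makes the inequality strict and changes $G_p$ by at most $T\eta$ (Lemma 1 in the Appendix). We omit the bias term of [1].
- Linear dependency includes affine dependency and expansions in $k$ known basis functions. It also includes switched systems with $k$ modes, for which $\mathbb P$ is the unit simplex.

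We will often use the following models. A *chain* with stages $\Phi_0(p),\dots,\Phi_L(p)$ has state blocks $x^1,\dots,x^L$. Its matrix $M(p)$ maps $u\to x^1\to\dots\to x^L\to y$ by these stages, and all its other blocks vanish. The only nonzero kernel of a chain is $H_L(q)=\alpha^L\Phi_L(q_L)\cdots\Phi_0(q_0)$, and $\|M(p)\|=\max_j\|\Phi_j(p)\|$.

## III. Main Results

We start with order reduction, on which both the statistical and the algorithmic results rest.

### A. Order reduction that keeps the certificate

For a matrix $V$ with orthonormal columns, let $G^V$ be the model with matrix
$$\operatorname{diag}(V^\top,I)\,M(p)\operatorname{diag}(V,I).$$
This operation preserves both the certificate and linear dependency. The next theorem also allows correlated scheduling. The i.i.d. case is $\kappa=1$.

**Theorem 1.** *Let $p$ be a stationary Markov chain with marginal $\mu$ and $\Pr(p_{t+1}\in\cdot\mid p_t)\le\kappa\mu(\cdot)$. Let $G$ be certified, with any order and any measurable dependency. For every $n\ge1$ there is a $V$ with at most $n$ columns such that, for every fixed input $u$,*
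$$\mathbb E|G_pu-G^V_pu|^2\le\frac{\kappa\,n_y\tau^2}{n}\,|u|^2.$$
*In particular, for i.i.d. scheduling,*
$$\|G-G^V\|_\mu^2\le n_un_y\tau^2/n.\tag{5}$$

*Proof.* Put $O_{t,j}=C(p_t)A(p_{t-1})\cdots A(p_j)$, with $O_{t,t}=C(p_t)$, and define
$$Q_i=\mathbb E\,O_{i,0}^\top O_{i,0},\qquad Q=\sum_{i=0}^{T-1}\alpha^iQ_i.$$
Each $O_{i,0}$ is a contraction with $n_y$ rows. Hence $\operatorname{tr}Q_i\le n_y$ and $\operatorname{tr}Q\le n_y\tau$. Let $V$ consist of the $n$ leading eigenvectors of $Q$, or of all of them if $n_x\le n$. Then
$$r^\top Qr\le(n_y\tau/n)\,|r|^2\qquad\text{whenever }V^\top r=0.\tag{6}$$

Let $\hat x_t$ be $V$ times the state of $G^V$, and let $\hat y_t$ be its output. There is an orthogonal decomposition
$$\alpha\big(A(p_t)\hat x_t+B(p_t)u_t\big)=\hat x_{t+1}+r_{t+1},\qquad V^\top r_{t+1}=0.$$
The certificate gives
$$|\hat x_{t+1}|^2+|r_{t+1}|^2\le\alpha^2\big(|\hat x_t|^2+|u_t|^2\big).\tag{7}$$
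Summing over $t$ shows that $\sum_j|r_j|^2\le|u|^2$ along every scheduling sequence.

The state error satisfies $x_{t+1}-\hat x_{t+1}=\alpha A(p_t)(x_t-\hat x_t)+r_{t+1}$. Hence $y_t-\hat y_t=\sum_{j=1}^t\alpha^{t-j}O_{t,j}r_j$, and by Cauchy–Schwarz
$$|y_t-\hat y_t|^2\le\Big(\sum_{j=1}^t\alpha^{t-j}\Big)\sum_{j=1}^t\alpha^{t-j}|O_{t,j}r_j|^2.\tag{8}$$
The vector $r_j$ depends only on $p_0,\dots,p_{j-1}$. Given these values, the law of $(p_j,\dots,p_t)$ is at most $\kappa$ times its stationary law. Thus $\mathbb E|O_{t,j}r_j|^2\le\kappa\,\mathbb E\,r_j^\top Q_{t-j}r_j$. Summing (8) over $t$ and using (6) gives
$$\mathbb E|y-\hat y|^2\le\kappa\tau\sum_j\mathbb E\,r_j^\top Qr_j\le\frac{\kappa\,n_y\tau^2}{n}|u|^2.$$
Finally, (5) follows because nominal inputs satisfy $|u|^2=n_uT$. ∎

The theorem covers the neural-network coefficient functions of [1], whatever the size of the network. From here on the scheduling is i.i.d. For linear dependency, moment matching sharpens the bound.

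**Proposition 1.** *Let $G\in\mathscr M$ be SISO, $k\ge2$ and $\ell\ge1$. There is a $V$ with at most $5k^\ell$ columns such that $\|G-G^V\|_\mu^2\le\tau^2\alpha^{4\ell}k^{-\ell}$.*

*Proof.* Let the range of $V$ be spanned by three families:

- the vectors $A_{i_m}\cdots A_{i_1}B_{i_0}$ with $0\le m<\ell$;
- the vectors $(C_{i_m}A_{i_{m-1}}\cdots A_{i_0})^\top$ with $0\le m<\ell$;
- the $k^\ell$ leading eigenvectors of $Q'=\sum_{\ell\le i<T}\alpha^iQ_i$.

The first two families have at most $2k^\ell$ members each, and $\operatorname{tr}Q'\le\alpha^\ell\tau$.

Repeat the previous proof for a unit impulse at time zero. The first family gives $r_1=\dots=r_\ell=0$. By (7), $\sum_j|r_j|^2\le|\hat x_\ell|^2\le\alpha^{2\ell}$. The second family gives $O_{t,j}r_j=0$ for $t-j<\ell$, so both sums in (8) can be restricted to $t-j\ge\ell$. Therefore
$$\mathbb E|y-\hat y|^2\le\alpha^\ell\tau\sum_j\mathbb E\,r_j^\top Q'r_j\le\alpha^\ell\tau\cdot\frac{\alpha^\ell\tau}{k^\ell}\cdot\alpha^{2\ell}.$$
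Since $w_L\le1$ in (3), the left side is at least $\|G-G^V\|_\mu^2$. ∎

### B. Sample size with and without the certificate

In this subsection all systems are SISO. The data are $N$ independent nominal experiments with outputs $\tilde y=G^\star_pu+e$, where $e\sim\mathcal N(0,\sigma^2I)$ is independent noise.

**Theorem 2.** *Let $G^\star\in\mathscr M$ have any order. Let $\hat G$ minimize the sum of squared simulation errors on the data over $\mathscr M_n$. Then*
$$\mathbb E\|\hat G-G^\star\|_\mu^2\le\frac{4\tau^2}{n}+\frac{100(1+\sigma^2)\,kn^2\log(3NT)}{N}.$$
*With $n=\lceil8\tau^2/\varepsilon\rceil$, the error is at most $\varepsilon\in(0,1)$ for some $N=\tilde O\big((1+\sigma^2)k\tau^4/\varepsilon^3\big)$.*

*Proof.* Insert (5) into Lemma 2 of the Appendix. ∎

To isolate the role of the certificate, we compare $\mathscr M$ with a class that has the same stability and gain properties.

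**Definition 3.** The class $\mathscr S$ consists of the models (1) with linear dependency that satisfy two conditions. First, $\|A(p)\|\le1$ on $\mathbb P$. Second, when $\alpha$ is replaced by $1$ in (1), the $\ell_2$-gain is at most $1$ along every scheduling sequence.

We have $\mathscr M\subset\mathscr S$. Members of $\mathscr S$ keep the quadratic Lyapunov function $|x|^2$ with rate $\alpha$, and they satisfy $|H_L|\le\alpha^L$. They also satisfy $\|G_p\|\le1$. Indeed, the matrix $[\alpha^{|t-s|}]$ is positive semidefinite with unit diagonal, so entrywise multiplication by it does not increase the spectral norm. What they may lack is a quadratic certificate for the gain.

For a class $\mathscr C$, define the minimax risk
$$R_N(\mathscr C)=\inf_{\hat G}\sup_{G^\star\in\mathscr C}\mathbb E\|\hat G-G^\star\|_\mu^2,$$
where the estimator may return any model.

**Theorem 3.** *Let $\mathbb P$ be the unit simplex in $\mathbb R^k$ with $k\ge2$, let $\mu$ be uniform on its vertices, and let $\sigma>0$. Put $\beta=\log(1/\alpha)/\log k$.*

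*(a) If $NT\le\sigma^2k^{\tau/2}$, then $R_N(\mathscr S)\ge1/64$.*

*(b) Fix $k,\alpha,\sigma$, and let $N\to\infty$ with $3\log_kN\le T\le N^{o(1)}$. Then*
$$R_N(\mathscr M)=N^{-\frac{1+4\beta}{3+4\beta}+o(1)},\qquad R_N(\mathscr S)=N^{-\frac{2\beta}{1+2\beta}+o(1)}.$$

*The lower bounds remain valid if the learner chooses $p_t\in\mathbb P$ and $u_t\in[-1,1]$ adaptively.*

*Proof.* For $s\in\{\pm1\}^{k^{L+1}}$ and $\theta>0$, let $G_s$ have the single nonzero kernel
$$H_L(q)=\theta\,\langle s,\,q_0\otimes\dots\otimes q_L\rangle.\tag{9}$$
By Lemma 3 of the Appendix, a class that contains at least $7/8$ of these systems has minimax risk at least $\theta^2/16$, provided that
$$L\le T/2,\qquad NT\theta^2\le\sigma^2k^{L+1}/4.\tag{10}$$

*Lower bounds for $\mathscr S$.* Realize $G_s$ as a chain with stages $x\mapsto x\otimes p$ and last stage $x\mapsto\theta\alpha^{-L}\langle s,x\otimes p\rangle$. On the simplex we have $|p|\le1$ and $|H_L|\le\theta$. Hence $G_s\in\mathscr S$ for all $s$ whenever $\theta\le\alpha^L$.

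For (a), take $L=\lfloor\tau/2\rfloor$ and $\theta=1/2$. Then $\alpha^L\ge1-L(1-\alpha)\ge1/2$, and (10) holds.

For (b), take $\theta=\alpha^L=k^{-\beta L}$ and the least $L$ that satisfies the second inequality in (10). Then $k^L=N^{1/(1+2\beta)+o(1)}$. So $L\le T/2$ for large $N$, and $\theta^2$ has the claimed order.

*Lower bound for $\mathscr M$.* Let $L=2\ell-1$ and $m=k^\ell$. Regard $s$ as an $m\times m$ matrix whose columns are indexed by the first $\ell$ modes.

For fixed unit vectors $x,z$ and uniformly random $s$, Hoeffding's inequality gives $\Pr(z^\top sx>4\sqrt m)\le e^{-8m}$. The unit sphere has a $1/4$-net of at most $9^m$ points, and $\|s\|$ is at most twice the maximum of $z^\top sx$ over that net. Hence $\|s\|\le8\sqrt m$ with probability at least $1-81^me^{-8m}\ge7/8$.

For such an $s$, build a chain with $2\ell$ stages. The first $\ell$ stages are $x\mapsto x\otimes p$, and the last of these is followed by multiplication with $s/(8\sqrt m)$. The remaining $\ell$ stages are $x\mapsto(p^\top\otimes I)x$. All stages are contractions. Thus $G_s\in\mathscr M$ for $\theta=\alpha^L/(8\sqrt m)$, that is,
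$$\theta^2=\frac{m^{-1-4\beta}}{64\alpha^2},\qquad k^{L+1}=m^2.$$
The least $\ell$ that satisfies the second inequality in (10) has $m=N^{1/(3+4\beta)+o(1)}$. Again $L\le T/2$ for large $N$, and $\theta^2$ has the claimed order.

*Upper bound for $\mathscr M$.* Use least squares over $\mathscr M_{5m}$ with $m=k^\ell$. Proposition 1 and Lemma 2 bound the risk by
$$O\big(T^2m^{-1-4\beta}+m^2\log(3NT)/N\big).$$
Choose $m$ within a factor $k$ of $N^{1/(3+4\beta)}$.

*Upper bound for $\mathscr S$.* For a lag $L\le L_0$ and a mode sequence $q$, estimate $H_L(q)$ by the average over the experiments of
$$k^{L+1}\,\tilde y_L\,u_0\,\mathbf 1\{(p_0,\dots,p_L)=q\}.$$
This estimate is unbiased. Since $\mathbb E[\tilde y_L^2\mid p]\le1+\sigma^2$, its variance is at most $(1+\sigma^2)k^{L+1}/N$. Estimate all later kernels by zero. The risk is then at most $2(1+\sigma^2)k^{L_0+1}/N+T\alpha^{2L_0}$. Choose $k^{L_0}$ within a factor $k$ of $N^{1/(1+2\beta)}$. ∎

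*Remark 2.* Both exponents have the form $2a/(2a+1)$, as in regression of a function with $a$ derivatives [17]. Stability gives $a=\beta$, which vanishes for slow systems or many modes. The certificate gives $a=\beta+\tfrac14$, for every rate and every number of modes.

### C. Global minimization of the simulation loss

Theorem 2 presumes that a nonconvex problem has been solved. We now give an algorithm, for any $n_u$ and $n_y$, under the following assumptions.

- **(A1)** $\mathbb P\subset\mathbb R^k$ is a polytope with $n_v$ given vertices. We can sample from $\mu$, whose second-moment matrix is known and nonsingular. After a linear change of scheduling coordinates, $\mathbb E\,p_tp_t^\top=I$.
- **(A2)** We can run the plant on chosen scheduling sequences and sign inputs. Given $(u,p)$, it returns a random $\tilde y$ whose law depends only on $(u,p)$, independently of other runs. A known constant $\bar y$ satisfies $\mathbb E[|\tilde y_t|^2\mid u,p]\le\bar y^2$ for all $t,u,p$.

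*Polynomial effort* means polynomially many experiments, random draws and real arithmetic operations, together with polynomially many eigendecompositions and SDPs of polynomial size. Each SDP only needs a feasible point that is optimal to inverse-polynomial accuracy. We do not track bit lengths.

**Theorem 4.** *Assume (A1) and (A2), and let $\varepsilon,\delta\in(0,1)$. There is an algorithm, with effort polynomial in $T,k,n_v,n_u,n_y,\bar y,1/\varepsilon$ and $1/\delta$, that returns a model $\hat G\in\mathscr M_n$ with*
$$n=\big\lceil16(\bar y+\sqrt{n_u})^2\,n_un_y\tau^2/\varepsilon^2\big\rceil.$$
*With probability at least $1-\delta$,*
$$\mathcal L(\hat G)\le\inf_{G\in\mathscr M}\mathcal L(G)+\varepsilon.$$

The proof has three steps. We optimize linear functionals over $\mathscr M$, use this to project a known model onto $\mathscr M$, and then replace the plant by a known model.

**Proposition 2.** *Assume (A1). Let $F$ be a model of order $m$ with linear dependency, not necessarily certified. Then $\sup_{G\in\mathscr M}\langle F,G\rangle_\mu$ is the value of an SDP of size polynomial in $m,T,k,n_v,n_u,n_y$. Every feasible point explicitly yields a $G\in\mathscr M$ of polynomial order with the same objective value.*

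*Proof.* On $\mathbb R^{n_u}\oplus(\mathbb R^m)^{T-1}\oplus\mathbb R^{n_y}$, of dimension $n_z$, define
$$Z_i(u,x^1,\dots,x^{T-1},y)=\Big(0,\ B_i^Fu,\ A_i^Fx^1,\dots,A_i^Fx^{T-2},\ D_i^Fu+\sum_{L=1}^{T-1}w_L\alpha^{2L}C_i^Fx^L\Big).$$
Let $E_u$ and $E_y$ be the inclusions of the first and last blocks. Every product of $T+1$ of the $Z_i$ vanishes.

For $\mathbf i=(i_0,\dots,i_L)$, write $h_{\mathbf i}=C_{i_L}A_{i_{L-1}}\cdots A_{i_1}B_{i_0}$, with $h_{\mathbf i}=D_{i_0}$ if $L=0$. By construction, $E_y^\top Z_{i_L}\cdots Z_{i_0}E_u=w_L\alpha^{2L}h^F_{\mathbf i}$ for $L<T$. The monomials $q_{0,i_0}\cdots q_{L,i_L}$ are orthonormal by (A1), so (3) becomes
$$\langle F,G\rangle_\mu=\sum_{L,\mathbf i}\operatorname{tr}\big(h_{\mathbf i}E_u^\top Z_{i_0}^\top\cdots Z_{i_L}^\top E_y\big).$$
Since long products vanish, the equation
$$X=\sum_i(A_iX+B_iE_u^\top)Z_i^\top\tag{11}$$
has a unique solution, obtained by finitely many substitutions. Inserting that solution shows that
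$$\langle F,G\rangle_\mu=\sum_i\operatorname{tr}\big((C_iX+D_iE_u^\top)Z_i^\top E_y\big).\tag{12}$$

The SDP has variables $Y_i\in\mathbb R^{n_y\times n_z}$ and $\Gamma=[\Gamma_{ij}]_{i,j=1}^k\succeq0$, with blocks of size $n_z\times n_z$. Put $Y(v)=\sum_iv_iY_i$. We maximize $\sum_i\operatorname{tr}(Y_iZ_i^\top E_y)$ subject to
$$\sum_{i,j}v_iv_j\Gamma_{ij}+Y(v)^\top Y(v)\preceq\sum_{i,j}Z_i\Gamma_{ij}Z_j^\top+E_uE_u^\top\tag{13}$$
at every vertex $v$. A Schur complement makes (13) a linear matrix inequality.

*From models to feasible points.* Given $G\in\mathscr M$, solve (11) and set
$$\Omega=\begin{bmatrix}X\\E_u^\top\end{bmatrix},\qquad\begin{bmatrix}\Xi_i\\Y_i\end{bmatrix}=M_i\Omega,\qquad\Gamma_{ij}=\Xi_i^\top\Xi_j.\tag{14}$$
Then $X=\sum_i\Xi_iZ_i^\top$, so the right side of (13) equals $\Omega^\top\Omega$. The left side equals $\Omega^\top M(v)^\top M(v)\Omega$. The point is therefore feasible, and its objective value is (12).

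*From feasible points to models.* Given a feasible point, factor $\Gamma_{ij}=\Xi_i^\top\Xi_j$, where each $\Xi_i$ has $kn_z$ rows. Put $X=\sum_i\Xi_iZ_i^\top$, define $\Omega$ as in (14), and set
$$\Psi_i=\begin{bmatrix}\Xi_i\\Y_i\end{bmatrix},\qquad M_i=\Psi_i\Omega^\dagger.$$
With $\Psi(v)=\sum_iv_i\Psi_i$, inequality (13) says that $|\Psi(v)z|\le|\Omega z|$ for all $z$. Hence $\|M(v)\|\le1$ and $M(v)\Omega=\Psi(v)$ at every vertex.

By convexity of the norm, the model is certified on $\mathbb P$. The vertices span $\mathbb R^k$, so $M_i\Omega=\Psi_i$ for every $i$. Thus $X$ solves (11), and (12) equals the objective value. ∎

**Proposition 3.** *Under the assumptions of Proposition 2, let $\|F\|_\mu\le b$ and $\varepsilon\in(0,1)$. One can compute a $G\in\mathscr M$ with*
$$\|F-G\|_\mu^2\le\inf_{G'\in\mathscr M}\|F-G'\|_\mu^2+\varepsilon,$$
*with effort polynomial in $b$, $1/\varepsilon$ and the parameters of Proposition 2.*

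*Proof.* Let $\lambda=\varepsilon/(14n_u)$ and $G_0=0$. Choose the least integer $n'$ with
$$2(b+\sqrt{n_u})\,\tau\sqrt{n_un_y/n'}\le\lambda^2.$$
Given $G_j\in\mathscr M_{n'}$, perform three steps.

1. Use Proposition 2 to find $S_j\in\mathscr M$ that maximizes $\langle F-G_j,\cdot\rangle_\mu$ to within $\lambda$.
2. Form $G_j'=(1-\lambda)G_j+\lambda S_j$. It belongs to $\mathscr M$ by Lemma 1.
3. Reduce $G_j'$ to $G_{j+1}\in\mathscr M_{n'}$ by Theorem 1. The required matrices follow from $Q_0=\sum_iC_i^\top C_i$ and $Q_{l+1}=\sum_iA_i^\top Q_lA_i$.

The order of $F-G_j$ is at most $m+n'$, so all iterations obey the same polynomial size bound.

Let $\Delta_j$ be the excess of $\|F-G_j\|_\mu^2$ over the infimum. Convexity of the squared norm and step 1 give
$$\Delta_j\le2\langle F-G_j,S_j-G_j\rangle_\mu+2\lambda.$$
Certified models have norm at most $\sqrt{n_u}$. Expanding the square therefore gives
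$$\|F-G_j'\|_\mu^2\le\|F-G_j\|_\mu^2-\lambda\Delta_j+(2+4n_u)\lambda^2.$$
By (5) and the choice of $n'$, step 3 adds at most $\lambda^2$. Hence $\Delta_{j+1}\le(1-\lambda)\Delta_j+7n_u\lambda^2$, and so $\Delta_j\le(1-\lambda)^jb^2+\varepsilon/2$. It suffices to run $\lceil\lambda^{-1}\log(1+2b^2/\varepsilon)\rceil$ iterations. ∎

An arbitrary plant may have no accurate model of small order. It does have a small surrogate that has nearly the same correlation with every certified model.

**Proposition 4.** *Assume (A1) and (A2), and let $\eta,\delta\in(0,1)$. With effort polynomial in $T,k,n_u,n_y,\bar y,1/\eta,1/\delta$, one can compute a model $F$ with linear dependency such that, with probability at least $1-\delta$,*
$$\sup_{G\in\mathscr M}\Big|\frac1T\mathbb E\langle\tilde y,G_pu\rangle-\langle F,G\rangle_\mu\Big|\le\eta,\qquad\|F\|_\mu^2\le4\bar y^2n_un_yT.$$

*Proof.* Fix a lag $L<T$, an output index $a$ and an input index $b$. A *probe* at $q\in\mathbb P^{L+1}$ is the following experiment. Draw $t$ uniformly from $\{L,\dots,T-1\}$ and set $(p_{t-L},\dots,p_t)=q$. Draw the input and the remaining scheduling values nominally, and record $\zeta=\tilde y_{t,a}u_{t-L,b}$.

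Put $f(q)=f_{Lab}(q)=\mathbb E[\zeta\mid q]$. Then $\mathbb E[\zeta^2\mid q]\le\bar y^2$. With $q\sim\mu^{L+1}$,
$$\frac1T\mathbb E\langle\tilde y,G_pu\rangle=\sum_{L,a,b}w_L\,\mathbb E\big[f_{Lab}(q)\,H_L(q)_{ab}\big].\tag{15}$$

*Construction.* Fix integers $m$ and $\nu$. Starting from $\varphi_0=1$, we build vectors $\varphi_j(q_0,\dots,q_{j-1})$ of at most $m$ orthonormal functions. The entries of $\chi_j=\varphi_j\otimes q_j$ are then orthonormal too. Write $q_{>j}=(q_{j+1},\dots,q_L)$, and for $j<L$ define
$$\psi_j=\mathbb E[\chi_jf\mid q_{>j}],\qquad K_j=\mathbb E\,\psi_j\psi_j^\top.$$
Bessel's inequality gives $\operatorname{tr}K_j\le\mathbb Ef^2\le\bar y^2$.

Draw $q,q'\sim\mu^{L+1}$ with $q_{>j}=q'_{>j}$ and all other entries independent. Probe both points independently. The matrix $\zeta\zeta'\chi_j(q)\chi_j(q')^\top$ has mean $K_j$, and its mean squared Frobenius norm is at most $\bar y^4(mk)^2$.

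Let $\hat K_j$ be the symmetrized average over $\nu$ fresh pairs. Let $U_j$ contain its $m$ leading eigenvectors, or all of them if there are fewer, and set $\varphi_{j+1}=U_j^\top\chi_j$.

Finally, estimate $g=\mathbb E[\chi_Lf]$ by the average $\hat g$ of $\zeta\chi_L(q)$ over $\nu$ fresh probes, and put $\hat f=\hat g^\top\chi_L$. This is the kernel of a chain with stages $x\mapsto U_j^\top(x\otimes p)$ and last stage $x\mapsto\alpha^{-L}\hat g^\top(x\otimes p)$. Let $F$ be the parallel connection of these chains over all $(L,a,b)$. Its order is at most $n_un_yT^2m$.

*Sampling error.* Conditionally on the earlier steps, Markov's inequality shows that each of the bounds
$$\|\hat K_j-K_j\|\le\bar y^2/m,\qquad|\hat g-g|\le\bar y/\sqrt m$$
fails with probability at most $m^4k^2/\nu$. For $\nu=\lceil n_un_yT^2m^4k^2/\delta\rceil$, all of them hold with probability at least $1-\delta$. Assume that they do.

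Since $|g|\le\bar y$, we have $|\hat g|\le2\bar y$, which gives the bound on $\|F\|_\mu$. Put $N_j=I-U_jU_j^\top$. All eigenvalues of $K_j$ beyond the $m$-th are at most $\bar y^2/m$. Weyl's inequality gives $\|N_j\hat K_jN_j\|\le2\bar y^2/m$, and hence
$$\|N_jK_jN_j\|\le3\bar y^2/m.\tag{16}$$

*Error against a certified kernel.* Let $h=(H_L)_{ab}$ for any $G\in\mathscr M$. In $L^2(\mu^{L+1})$, let $\Pi_j$ be the orthogonal projection onto the functions $\varphi_j^\top\omega(q_j,\dots,q_L)$ with arbitrary $\omega$. Let $\Pi_j'$ be the projection onto the functions $\chi_j^\top\omega(q_{>j})$.

The ranges of $I=\Pi_0,\Pi_0',\Pi_1,\dots,\Pi_L'$ decrease, and $\Pi_L'f=g^\top\chi_L$. Since $h$ is linear in $q_j$, we have $\Pi_jh=\Pi_j'h$. Also $(\Pi_j'-\Pi_{j+1})f=\chi_j^\top N_j\psi_j$. Telescoping therefore gives
$$\mathbb E\big[(f-g^\top\chi_L)h\big]=\sum_{j<L}\mathbb E\big[h\,\chi_j^\top N_j\psi_j\big].$$

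By (2) and the certificate, $h=o(q_{>j})^\top x(q_0,\dots,q_j)$ with $|o|\le1$ and $|x|\le1$. The matrix $\Lambda=\mathbb E[x\chi_j^\top]$ satisfies $\|\Lambda\|_F\le1$ by Bessel's inequality. Independence and (16) yield
$$\big|\mathbb E[h\,\chi_j^\top N_j\psi_j]\big|=\big|\mathbb E[o^\top\Lambda N_j\psi_j]\big|\le\sqrt{\operatorname{tr}(\Lambda N_jK_jN_j\Lambda^\top)}\le\bar y\sqrt{3/m}.$$
Adding the error of $\hat g$ gives $|\mathbb E[(f-\hat f)h]|\le T\bar y\sqrt{3/m}$. By (3) and (15), the total error is at most $n_un_yT^2\bar y\sqrt{3/m}$. Choose the least $m$ that makes this at most $\eta$. ∎

*Proof of Theorem 4.* Compute $F$ by Proposition 4 with $\eta=\varepsilon/16$. Expanding (4) shows that, on the event of that proposition, there is a constant $c$ with
$$\big|\mathcal L(G)-\|F-G\|_\mu^2-c\big|\le\varepsilon/8\qquad\forall G\in\mathscr M.$$
Apply Proposition 3 with accuracy $\varepsilon/4$ and $b=2\bar y\sqrt{n_un_yT}$. The resulting $G\in\mathscr M$ satisfies $\mathcal L(G)\le\inf_{\mathscr M}\mathcal L+\varepsilon/2$.

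Reduce $G$ to order $n$ by Theorem 1. Certified models satisfy $\sqrt{\mathcal L}\le\bar y+\sqrt{n_u}$. By (5), the reduction therefore changes the loss by at most $2(\bar y+\sqrt{n_u})\,\tau\sqrt{n_un_y/n}\le\varepsilon/2$. ∎

*Remark 3.* The returned model is certified even when the probabilistic event fails. All experiments can be drawn in advance, and each has the nominal distribution. Their only designed feature is that pairs of them share a stretch of scheduling.

*Remark 4.* Theorem 4 also applies to nonlinear coefficient functions, such as neural networks, when $\mu$ is known and $M$ has a known Lipschitz constant $c_M$ on a box in $\mathbb R^{n_p}$. Partition the box into cells of diameter $\rho$. Freezing $M$ on each cell changes $G_p$ by at most $Tc_M\rho$, by Lemma 1. The frozen model is linear in the indicator vector of the cells of positive mass. We may apply Theorem 4 to this vector, drawing $p_t$ from $\mu$ within the requested cell. For fixed $n_p$, polynomial effort then suffices to compete with all such certified models.

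## IV. Examples

### A. The rate $1/n$ cannot be improved

Take $k=2n$ uniformly distributed modes, with $A=0$, $D=0$, $B(p)=p$ and $C(p)=p^\top$. This model is certified. Viewed as a $k\times k$ matrix, its kernel $H_1$ is $\alpha I$.

For any model with $n$ states, certified or not, the corresponding matrix has rank at most $n$. Its squared Frobenius distance from $\alpha I$ is thus at least $\alpha^2n$. The mean-square error for a unit impulse is at least
$$\alpha^2n/k^2=\alpha^2/(4n).$$
The dependence on $n$ in Theorem 1 is therefore optimal.

### B. Accuracy does not extend beyond the training range

Let $\alpha=1$ and $p_t=(1,z_t)$ with $|z_t|\le1$. For $L<T$, the chain with $L+1$ scalar stages equal to $z$ is certified and gives
$$y_t=z_tz_{t-1}\cdots z_{t-L}\,u_{t-L}.$$
Suppose that training uses only $|z_t|\le0.3$, the range reduction used in [1, Sec. IV], and $|u_t|\le1$. The Kullback–Leibler divergence between the data of this system and those of the zero system is at most $NT\,(0.09)^{L+1}/(2\sigma^2)$. Distinguishing them requires exponentially many samples in $L$. Yet for $z\equiv1$ the first system is a pure delay with gain one.

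Outside the training distribution, the certificate therefore guarantees the gain bound but not accuracy.

## V. Conclusions

Under i.i.d. scheduling and mean-square error, a quadratic gain certificate limits the effective order of an LPV model. For SISO systems with linear dependency, this turns an exponential sample requirement into a polynomial one, and under uniform switching its effect on the minimax exponent is known exactly. For polytopic models and designed experiments, it also permits global minimization of the simulation loss over all orders with polynomial effort.

The polynomial degrees in Theorem 4 are large, and we do not claim that the powers of $\tau$ are optimal. We also make no claim about gradient descent or about efficient computation from undesigned data.

## Appendix

**Lemma 1.** *Let $G$ and $G'$ be certified.*

1. *We have $\|G_p\|\le1$ for every scheduling sequence.*
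2. *If their orders agree, then $\|G_p-G_p'\|\le T\sup_{v\in\mathbb P}\|M(v)-M'(v)\|$.*
3. *For $\lambda\in[0,1]$, the system $(1-\lambda)G+\lambda G'$ has a certified realization whose order is the sum of the two orders. Linear dependency is preserved.*

*Proof.* The map $(x_0,u)\mapsto(x_T,y)$ is a product of $T$ contractions. The $t$-th factor replaces $(x_t,u_t)$ by $(x_{t+1},y_t)$ and keeps past outputs and future inputs. Since $G_p$ is a block of this product, statement 1 follows. Telescoping the difference of two such products gives statement 2.

For statement 3, take the direct sum of the two models. Feed it with $(\sqrt{1-\lambda}\,u,\sqrt\lambda\,u)$ and read out $\sqrt{1-\lambda}\,y+\sqrt\lambda\,y'$. Both added maps are contractions. ∎

The next two lemmas adapt standard arguments: a covering bound for least squares and Assouad's method [17].

**Lemma 2.** *In the setting of Theorem 2,*
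$$\mathbb E\|\hat G-G^\star\|_\mu^2\le4\min_{G\in\mathscr M_n}\|G-G^\star\|_\mu^2+\frac{100(1+\sigma^2)\,kn^2\log(3NT)}N.$$

*Proof.* For one experiment and a certified $G$, put
$$\Delta=\tfrac1T|(G_p-G_p^\star)u|^2\in[0,4],\qquad\xi_G=\Delta-\tfrac2T\langle e,(G_p-G^\star_p)u\rangle.$$
Then $\mathbb E\xi_G=\mathbb E\Delta=\|G-G^\star\|_\mu^2=:R(G)$. The estimator $\hat G$ minimizes the sample mean $\bar\xi_G$.

Let $\lambda=1/(4+4\sigma^2)$. Integrating out the Gaussian noise gives
$$\mathbb E[\exp(-\lambda\xi_G)\mid u,p]=\exp\big(-\lambda\Delta+2\lambda^2\sigma^2\Delta/T\big)\le\exp(-\lambda\Delta/2)\le1-\lambda\Delta/4.$$
By independence of the experiments, $\mathbb E\exp\big(\lambda N(R(G)/4-\bar\xi_G)\big)\le1$. For a finite set $\mathscr N$ of certified models, Jensen's inequality then gives
$$\mathbb E\max_{G\in\mathscr N}\big(R(G)/4-\bar\xi_G\big)\le\frac{\log\#\mathscr N}{\lambda N}.$$

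After padding with zeros, $\mathscr M_n$ is parametrized by the unit ball of the norm $\sup_{v\in\mathbb P}\|M(v)\|$ in dimension $d=k(n+1)^2\le4kn^2$. This ball has a $1/(NT)$-net with at most $(3NT)^d$ points.

By Lemma 1, moving to the nearest net point changes $G_p$ by at most $1/N$. It therefore changes $R(G)/4-\xi_G$ by at most $(5+2|e|/\sqrt T)/N$. Thus
$$\mathbb E\big[R(\hat G)/4-\bar\xi_{\hat G}\big]\le\frac{4(1+\sigma^2)\,d\log(3NT)+5+2\sigma}{N}.$$
The claim follows because $\mathbb E\bar\xi_{\hat G}\le\min_{G\in\mathscr M_n}R(G)$. ∎

**Lemma 3.** *In the setting of Theorem 3, assume (10). Let $\Sigma$ contain at least $7/8$ of all sign vectors. Then every estimator, even one using adaptive experiments, satisfies $\mathbb E_s\|\hat G-G_s\|_\mu^2\ge\theta^2/16$ for some $s\in\Sigma$.*

*Proof.* Put $K=k^{L+1}$. Let $P_s$ be the law of the data under $G_s$, and let $s^{\mathbf i}$ be $s$ with entry $\mathbf i$ reversed.

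For $t\ge L$, reversing this entry changes the conditional mean of $\tilde y_t$ by at most $2\theta\pi_{t,\mathbf i}$. Here $\pi_t=p_{t-L}\otimes\dots\otimes p_t$, which satisfies $|\pi_t|\le1$. The chain rule for the Kullback–Leibler divergence gives
$$\sum_{\mathbf i}\mathrm{KL}(P_s\,\|\,P_{s^{\mathbf i}})\le2NT\theta^2/\sigma^2\le K/2.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $P_s$ and $P_{s^{\mathbf i}}$ is at most $1/2$ on average over $\mathbf i$.

Estimate $s_{\mathbf i}$ by the sign of the kernel $\hat H_L$ at the mode sequence $\mathbf i$, breaking ties arbitrarily. For uniformly random $s$, the expected fraction of wrong signs is at least $(1-\tfrac12)/2=\tfrac14$. The vectors outside $\Sigma$ contribute at most $1/8$ to this average. Hence some $s\in\Sigma$ has an expected fraction of at least $1/8$.

Each wrong sign causes a squared kernel error of at least $\theta^2$, and $w_L\ge1/2$. The claim follows from (3). ∎
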